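\documentclass{ieeetran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bmm}{\boldsymbol{m}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bzero}{\mathbf{0}}

\title{Joint Location and Scatter Estimation: Convexity and Unimodality in Compound Gaussian Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

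\begin{document}
\maketitle

\begin{abstract}
We study maximum likelihood estimation of the center and the unstructured scatter matrix of a real elliptical distribution. We ask when the likelihood is unimodal, meaning that it is finite and that, for every sample, each stationary point is a global maximum. This is known for log-concave densities and for Student distributions with at least one degree of freedom. Our main result is an explicit condition on the mixing law of a non-Gaussian compound Gaussian model that is necessary and sufficient for unimodality in all dimensions. No regularity of the mixing law is assumed. When the condition holds, estimation is a geodesically convex program in one extra dimension. When it fails, in every sufficiently large dimension either the density has a pole or some sample in general position has a local maximum that is not global. This yields the exact threshold for the symmetric generalized hyperbolic family, which every symmetric normal inverse Gaussian law meets. We also give an exact but implicit criterion in each fixed dimension $p\ge2$, for smooth weight functions with negative derivative.
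\end{abstract}

\section{Introduction}

Fitting a center and a scatter matrix is the first step of most multivariate procedures. In radar, communications and finance the data are heavy tailed, and the usual models are elliptical, most often compound Gaussian \cite{Ollila}. Their maximum likelihood estimate (MLE) is computed by iterative reweighting, which finds a stationary point of a non-convex function. This paper asks for which models that point is sure to be the MLE.

When the center is known, the question is well understood \cite{Maronna,KT}, and geodesic convexity explains the answer \cite{Auderset,Wiesel,ZWG}. The joint problem, which goes back to Maronna \cite{Maronna} and Huber \cite{Huber}, is harder. To our knowledge, guarantees that hold for all samples are available in two cases.

The first case is the Student distribution with $\nu\ge1$ degrees of freedom. Copas \cite{Copas} treated the univariate Cauchy law. Kent and Tyler \cite{KT} treated the general case by appending a constant coordinate to the data; see also \cite{DSW,DPS}. The conclusion fails for $\nu<1$ \cite{KTV}. The second case is that of log-concave densities. Zhang, Wiesel and Greco \cite[Section IV]{ZWG} showed that their negative log-likelihood is jointly convex in the Cholesky factor of the inverse scatter and a transformed center. This covers the generalized Gaussian distribution with shape parameter at least $1/2$. Other global results, such as \cite{TT,Wald}, concern symmetric populations rather than arbitrary samples.

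Our first result extends geodesic convexity to an unknown center. We use the lifting of Kent and Tyler and add an inequality constraint. The lifted problem is then geodesically convex for a large class of weight functions. It is an exact relaxation as soon as the average weight is large enough.

Our second result holds in a fixed dimension $p\ge2$, for smooth weight functions with negative derivative. It shows that unimodality is equivalent to a pointwise second order inequality. When the inequality fails, some sample has a nondegenerate local optimum that is not global. One consequence is a converse to the result of \cite{ZWG}. If one such generator is used in all dimensions, with tails strictly between polynomial and Gaussian, then log-concavity is necessary.

Our main result combines the two. Consider a Gaussian vector whose precision is multiplied by a nonconstant random scalar $w$. Let $\gamma_\nu$ be the density of $\chi^2_\nu/\nu$, which is the law of $w$ in the Student model. We prove that the likelihood is unimodal in every dimension if and only if some constant multiple of $w$ has a density $f$ such that
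\begin{itemize}
\item $f/\gamma_1$ is log-concave as a function of $\log w$, and
\item $f/\gamma_\nu$ is nondecreasing for some $\nu\ge1$, or $f$ vanishes below $1$.
\end{itemize}
These two conditions make the geodesically convex relaxation exact. Hence geodesic convexity accounts for every non-Gaussian compound Gaussian model that is unimodal in all dimensions.

Section \ref{prel} collects definitions. Sections \ref{gconvex}, \ref{fixed} and \ref{compound} prove the three results in the order above. Section \ref{examples} applies the characterization to standard models, and Section \ref{discussion} lists what remains open. Two compactness estimates are proved in the appendix.

All data are real. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\be_j$ for the coordinate vectors. The letter $C$ denotes a constant that may change from line to line.

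\section{Preliminaries}\label{prel}

\subsection{The joint likelihood}
An elliptical density on $\R^p$ with generator $g$ is proportional to $\det(\bS)^{-1/2}g(s)$, where $s=(\bz-\bmu)^T\bS^{-1}(\bz-\bmu)$. Put
\[
\rho=-2\log g,\qquad u=\rho'.
\]
We call $u$ the weight function. For a compactly supported probability law $P$, let
\[
L_P=\int \ell_{\bz}\di P(\bz),\qquad \ell_{\bz}(\bmu,\bS)=\rho(s)+\log\det\bS .
\]
A sample $\bz_1,\dots,\bz_n$ is identified with its empirical law, so the MLE minimizes $L_P$. The sample is in \emph{general position} if $n\ge p+2$ and every $p+1$ of its points are affinely independent.

An invertible affine map, applied to both data and parameters, changes $L_P$ by a constant. Any given parameter can therefore be moved to $\theta_0=(\bzero,\bI)$. There $s=\|\bz\|^2$, and the stationarity equations are
\begin{equation}\label{stat}
\int u(s)\bz\di P=\bzero,\qquad \int u(s)\bz\bz^T\di P=\bI .
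\end{equation}
In particular $\int su(s)\di P=p$. The \emph{average weight} at a stationary point is $\bar u=\int u(s)\di P$.

The model is \emph{unimodal} in dimension $p$ if $g(0)<\infty$ and, for every sample, every stationary point of $L_P$ is a global minimizer. A \emph{spurious minimum} is a stationary point with positive definite Hessian that is not a global minimizer.

The usual reweighting (EM) iteration evaluates $u_i=u(s_i)$ at the current parameter and sets
\begin{equation}\label{em}
\begin{split}
\bmu_+&=\frac{\sum_i u_i\bz_i}{\sum_i u_i},\\
\bS_+&=\frac1n\sum_i u_i(\bz_i-\bmu_+)(\bz_i-\bmu_+)^T .
\end{split}
\end{equation}

\subsection{Geodesic convexity}
The geodesics of the cone of positive definite matrices are the curves $\bG_t=\bA e^{t\bX}\bA^T$, with $\bA$ invertible and $\bX$ symmetric. A set is geodesically convex if it contains the geodesic between any two of its points. A function on such a set is geodesically convex if it is convex along these geodesics. We need the following standard facts \cite{Wiesel,ZWG}.

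\begin{proposition}\label{lse}
Along a geodesic, $\log\det\bG_t$ is affine in $t$. For $\by\ne\bzero$, both $\log\by^T\bG_t\by$ and $\log\by^T\bG_t^{-1}\by$ are convex in $t$. If $\bA=\bI$, they are strictly convex unless $\by$ is an eigenvector of $\bX$.
\end{proposition}

Indeed, in an eigenbasis of $\bX$ each of the last two functions is the logarithm of a sum of exponentials.

\subsection{Compound Gaussian models}
Let $\pi$ be a probability law on $(0,\infty)$, called the mixing law. Draw $w$ from $\pi$, and then draw $\bz$ from the Gaussian law with mean $\bmu$ and covariance $\bS/w$. In dimension $p$ the generator is
\begin{equation}\label{gp}
g_p(s)=\int w^{p/2}e^{-sw/2}\,\pi(\mathrm{d}w).
\end{equation}
These are exactly the families of elliptical densities that are consistent under marginalization across all dimensions \cite{Kano}.

The weight $u_p(s)$ is the mean of $w$ under the law proportional to $w^{p/2}e^{-sw/2}\pi(\mathrm{d}w)$, and $-2u_p'(s)$ is its variance. Hence, if $\pi$ has finite moments of all positive orders and is not a point mass, then $u_p$ is smooth on $[0,\infty)$, with $u_p>0$ and $u_p'<0$. Multiplying $w$ by a constant only rescales $\bS$, so it does not affect unimodality.

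\section{Geodesic convexity with an unknown center}\label{gconvex}

In this section the dimension is fixed, and the generator need not be compound Gaussian.

\begin{theorem}\label{thm:suff}
Let $\rho$ be continuously differentiable on $[0,\infty)$ with $u>0$. Assume that $(s+c)u(s)$ is nondecreasing for some $c>0$.

(a) For any sample, a stationary point with $\bar u\ge1/c$ is a global minimizer. It is the only global minimizer if the sample is in general position.

(b) Assume also that, for some $\nu\in[1,\infty]$,
\begin{equation}\label{dom}
u(s)\ge\frac{\nu+p}{\nu c+s}\qquad\text{for all } s\ge0,
\end{equation}
where the right side is $1/c$ if $\nu=\infty$. Then the model is unimodal, and each sample in general position has exactly one stationary point. If moreover $u$ is nonincreasing, then \eqref{em} converges to this point from every initial value.
\end{theorem}

We first compare the theorem with earlier work. For a known center, \cite[Theorem 1]{ZWG} asks that $su(s)$ be nondecreasing, which is the case $c=0$ of our assumption. Part (a) says that estimating the center costs a shift of $s$ by $1/\bar u$. It also serves as a certificate of global optimality, which can be checked after any local method has stopped.

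For the Student weight $u(s)=(\nu+p)/(\nu+s)$, the identity $\int su\di P=p$ forces $\bar u=1$ \cite{KTV}. This is why the lifted Student problem in \cite{KT} needs no constraint, and part (a) recovers the condition $\nu\ge1$. For other weights $\bar u$ depends on the data. In the proof below, $c\bar u-1$ is the multiplier of a geodesically convex constraint, so only its sign matters.

\begin{proof}
Replacing $\rho(s)$ by $\rho(cs)$ and rescaling $\bS$, we may assume $c=1$.

(a) Let $\by_i=(\bz_i^T,1)^T$ and $\be=\be_{p+1}$. The map
\begin{equation}\label{lift}
(\bmu,\bS)\mapsto\bG=\begin{pmatrix}\bS+\bmu\bmu^T&\bmu\\ \bmu^T&1\end{pmatrix}
\end{equation}
is a bijection onto the positive definite matrices with $\be^T\bG\be=1$. It satisfies $\det\bG=\det\bS$ and $\by_i^T\bG^{-1}\by_i=s_i+1$. Enlarge its range to
\[
\mathcal B=\{\bG\succ0:\ \be^T\bG\be\le1\}.
\]
On $\mathcal B$ we have $\by_i^T\bG^{-1}\by_i\ge1$ by Cauchy--Schwarz. Thus $L_P$ extends to $\mathcal B$ as
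\[
F(\bG)=\frac1n\sum_i\rho(\by_i^T\bG^{-1}\by_i-1)+\log\det\bG .
\]
By assumption, $x\mapsto\rho(e^x-1)$ is convex and strictly increasing on $[0,\infty)$. Proposition \ref{lse} now shows that both $\mathcal B$ and $F$ are geodesically convex.

Move the stationary point to $\theta_0$, which corresponds to $\bG=\bI$. Let $e^{\bX}$ be any point of $\mathcal B$. The curve $e^{t\bX}$, $0\le t\le1$, stays in $\mathcal B$, so $\be^T\bX\be\le0$. By \eqref{stat},
\begin{align*}
\frac{\mathrm d}{\mathrm dt}F(e^{t\bX})\Big|_{t=0}
&=\tr\bX-\frac1n\sum_iu(s_i)\by_i^T\bX\by_i\\
&=(1-\bar u)\,\be^T\bX\be\ \ge\ 0 .
\end{align*}
Convexity gives $F(e^{\bX})\ge F(\bI)$.

If equality holds, then $F$ is constant on the curve, so each of its convex summands is affine. By Proposition \ref{lse}, every $\by_i$ is an eigenvector of $\bX$. In general position, $\by_1,\dots,\by_{p+1}$ form a basis in which $\by_{p+2}$ has no zero coordinate. Hence $\bX$ is a multiple of $\bI$. If $e^{\bX}$ has the form \eqref{lift}, this forces $\bX=\bzero$.

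(b) Consider a stationary point. For $\nu<\infty$, averaging \eqref{dom} gives
\[
\nu\bar u+p=\int(\nu+s)u\di P\ge\nu+p .
\]
So $\bar u\ge1$, and this is immediate for $\nu=\infty$. Unimodality follows from (a).

Integrating \eqref{dom} gives $\rho(s)\ge(p+1)\log(1+s)-C$. By Proposition \ref{coercive}(a) in the appendix, $L_P$ has compact sublevel sets when the sample is in general position. A minimizer therefore exists, and by (a) it is the only stationary point.

Finally, let $u$ be nonincreasing. Replacing $\rho$ by its tangents at the current $s_i$ gives a majorant of $L_P$, whose unique minimizer is \eqref{em}. The iteration is thus a continuous map that strictly decreases $L_P$ at every nonstationary point. Its orbits stay in a compact set, and all their limit points are stationary. Hence they converge to the MLE.
\end{proof}

\section{Unimodality in a fixed dimension}\label{fixed}

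We now turn to necessary conditions. Call a generator \emph{regular} if it defines a density on $\R^p$ and its weight is twice continuously differentiable on $[0,\infty)$, with $u>0$ and $u'<0$.

\begin{theorem}\label{thm:fixed}
For $p\ge2$ and a regular generator, the following are equivalent.

(i) The model is unimodal.

(ii) No sample in general position has a spurious minimum.

(iii) For every compactly supported law $P$, the Hessian of $L_P$ is positive semidefinite at every stationary point.

(iv) For every symmetric $\bH$ and vector $\bb$ there are a symmetric $\bM$ and a vector $\bmm$ such that, for all $\bz$ and $s=\|\bz\|^2$,
\begin{multline*}
u'(s)(\bz^T\bH\bz+2\bb^T\bz)^2+\tr(\bH^2-\bM)\\
+u(s)(\bz^T\bM\bz+2\bmm^T\bz+2\|\bb\|^2)\ge0 .
\end{multline*}
\end{theorem}

Condition (iv) involves no sample. It says that through each parameter, and in each direction, there is a curve along which all the losses $\ell_{\bz}$ have a nonnegative second derivative at that parameter. Some form of convexity is therefore unavoidable. The step from (iii) to (i) is a mountain pass argument, in the tradition of \cite{MSS}. The main work is the step from (ii) to (iii), which turns a saddle point into a spurious minimum.

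Two explicit consequences follow. The first is the tool for Section \ref{compound}.

\begin{corollary}\label{cor:atom}
Let $p\ge3$, and let the model be regular and unimodal. Let $c>0$, and let $Q$ be a probability law with compact support in $(2c,\infty)$ such that
\begin{equation}\label{Q}
\int su(s)\di Q=p,\qquad\int u(s)\di Q=\frac1c .
\end{equation}
If $Q(\{s_0\})\ge 2/((s_0+c)u(s_0))$, then $(s+c)u(s)$ has a nonnegative derivative at $s_0$.
\end{corollary}

This is close to a converse of Theorem \ref{thm:suff}(a). That theorem gives unimodality if $(s+c)u(s)$ is nondecreasing for every $c$ arising in \eqref{Q}. At a radius where $su(s)$ is near $p$, the atom required in the corollary has mass only about $2/p$.

The second consequence shows that the hypothesis of \cite{ZWG} is sharp when the same generator is used in all dimensions.

\begin{corollary}\label{cor:logconcave}
Let $g$ be a regular generator such that $u(s)\to0$ and $su(s)\to\infty$ as $s\to\infty$. The model with generator $g$ is unimodal in every dimension if and only if $\rho(x^2)$ is convex in $x$. Otherwise, in every sufficiently large dimension some sample in general position has a spurious minimum.
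\end{corollary}

For the proofs we use the coordinates $(\bS^{-1},-\bS^{-1}\bmu)$. For a direction $v=(\bH,\bb)$, put
\[
q_v(\bz)=\bz^T\bH\bz+2\bb^T\bz .
\]
Along $\theta_0+tv$, the squared distance $s$ equals $\|\bz\|^2+tq_v+t^2\bb^T(\bI+t\bH)^{-1}\bb$. Hence the derivatives at $\theta_0$, with $\tilde v=(\tilde\bH,\tilde\bb)$, are
\begin{align}
D\ell_{\bz}[v]&=uq_v-\tr\bH,\label{d1}\\
D^2\ell_{\bz}[v,\tilde v]&=u'q_vq_{\tilde v}+2u\,\bb^T\tilde\bb+\tr(\bH\tilde\bH),\label{d2}\\
D^3\ell_{\bz}[v,v,v]&=u''q_v^3+6u'q_v\|\bb\|^2\nonumber\\
&\qquad-6u\,\bb^T\bH\bb-2\tr\bH^3,\label{d3}
\end{align}
where $u,u',u''$ are evaluated at $\|\bz\|^2$.

If laws supported in a common compact set converge weakly, then their functions $L_P$ converge locally uniformly, together with two derivatives. Spurious minima therefore persist under small perturbations of this kind.

\begin{proof}[Proof of Theorem \ref{thm:fixed}]

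\emph{Step 1: a reference law.} Let $\psi(s)=su(s)$. We have $\psi(0)=0$. Also $\sup\psi>p$, since otherwise $g(s)\ge Cs^{-p/2}$ for large $s$, and $g$ would not define a density. So there are $s_1,s_2>0$ with
\[
\psi(s_1)<p<\psi(s_2),\qquad\psi'(s_1)>0,\quad\psi'(s_2)>0 .
\]
Mix the uniform laws on the spheres $\|\bz\|^2=s_1$ and $\|\bz\|^2=s_2$ so that $\psi$ has mean $p$. The resulting law $P_0$ satisfies \eqref{stat}.

On both spheres $-u'<u/s$. For $v\ne0$, spherical symmetry and Cauchy--Schwarz give
\begin{align*}
-\int u'q_v^2\di P_0&<\int\frac us\left((\bz^T\bH\bz)^2+4(\bb^T\bz)^2\right)\di P_0\\
&\le\tr\bH^2+\frac4p\,\bar u\|\bb\|^2 .
\end{align*}
Since $p\ge2$, \eqref{d2} shows that the Hessian of $L_{P_0}$ at $\theta_0$ is positive definite.

We also note that
\begin{equation}\label{interior}
D\ell_{\bz}[v]\ge0\ \text{ for all }\bz\quad\Longrightarrow\quad v=0 .
\end{equation}
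Indeed, this function of $\bz$ has mean zero under $P_0$, so it vanishes on both spheres. Then $\bb=\bzero$, $\bH=h\bI$ and $h(\psi(s_1)-p)=0$, so $h=0$.

\emph{Step 2: (iii) is equivalent to (iv).} Condition (iv) reads $D^2\ell_{\bz}[v,v]+D\ell_{\bz}[\tilde v]\ge0$ with $\tilde v=(\bM,\bmm)$. Integrating it gives (iii).

Conversely, assume (iii). The convex set of pairs $(DL_P,D^2L_P[v,v])$ at $\theta_0$ then misses the ray $\{0\}\times(-\infty,0)$. Separation gives $(\tilde v,t)\ne0$ with $t\ge0$ and
\[
D\ell_{\bz}[\tilde v]+tD^2\ell_{\bz}[v,v]\ge0\quad\text{for all }\bz .
\]
By \eqref{interior} we have $t>0$, and (iv) follows.

\emph{Step 3: (ii) implies (iii).} Suppose that a law $P_1$ satisfies \eqref{stat} and that its Hessian at $\theta_0$ is not positive semidefinite. We construct a spurious minimum.

The \emph{jet} of $P$ is the triple $(DL_P,D^2L_P,D^3L_P)$ at $\theta_0$. The jets of compactly supported laws form a finite-dimensional convex set $\mathcal C$. Call a jet \emph{free} if it has zero gradient and lies in the relative interior of $\mathcal C$.

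Free jets can be perturbed as follows. Let $F_0,\dots,F_k$ be linear functionals of the jet, viewed as functions of $\bz$ by evaluation on point masses. Suppose that $F_0$ is not in the span of $1,F_1,\dots,F_k$. Then some finitely supported signed measure of total mass zero annihilates $F_1,\dots,F_k$ but not $F_0$. Its jet is parallel to the affine hull of $\mathcal C$. So any free jet can be moved within $\mathcal C$ in a way that changes $F_0$ and preserves $F_1,\dots,F_k$.

By \eqref{interior}, zero is an interior point of the set of gradients. Linear maps send relative interiors of convex sets onto relative interiors, so a free jet exists. Mixing a little of it into the jet of $P_0$ gives a free jet $J_0$ with positive definite Hessian. The segment from $J_0$ to the jet of $P_1$ contains a free jet $J$ whose Hessian is positive semidefinite and singular. Let $v=(\bH,\bb)\ne0$ be in its kernel.

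We claim that $J$ and $v$ can be chosen so that $\bH$ is not a multiple of $\bI$. Let $E$ be the space of directions $(h\bI,\bb)$, and suppose $v\in E$. Choose coordinates with $\bb=\|\bb\|\be_1$, and put
\[
\tilde v=(\be_1\be_1^T-\be_2\be_2^T,\bzero).
\]
On the circles $\bz=\sqrt s(\be_1\cos t+\be_2\sin t)$ we have
\begin{equation}\label{cross}
D^2\ell_{\bz}[v,\tilde v]=su'(s)\left(hs+2\|\bb\|\sqrt s\cos t\right)\cos2t .
\end{equation}
Let $\mathcal F$ be the span of $1$, the components of $D\ell_{\bz}$, and the components of $D^2\ell_{\bz}$ on $E\times E$. By \eqref{d1} and \eqref{d2}, each member of $\mathcal F$ restricts on these circles to a trigonometric polynomial of degree at most two. Its coefficient of $\cos2t$ is $s(\alpha u+\beta u')$, for some constants $\alpha,\beta$.

If $\bb\ne\bzero$, then \eqref{cross} has degree three and is not in $\mathcal F$. If $\bb=\bzero$, membership in $\mathcal F$ would give $(s-\beta)u'=\alpha u$ on $[0,\infty)$ for some constants $\alpha,\beta$. Since $u$ and $u'$ never vanish, this forces $\beta<0$ and $u=C(s-\beta)^\alpha$. Integrability of the density requires $\alpha\ge-1$, so $\psi'>0$ everywhere. But then any $P$ with jet $J$ has
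\[
D^2L_P[v,v]=h^2\int s\psi'(s)\di P>0,
\]
contrary to the choice of $v$. Thus $D^2\ell_{\bz}[v,\tilde v]\notin\mathcal F$ in both cases.

We can therefore move $J$ to a jet $J'\in\mathcal C$ with zero gradient, the same Hessian on $E\times E$, and a nonzero $(v,\tilde v)$ entry. Its $(v,v)$ entry is zero, so its Hessian is not positive semidefinite. On the open segment from $J_0$ to $J'$, all jets are free and all Hessians are positive definite on $E$. The first singular Hessian on this segment is positive semidefinite and has a kernel vector outside $E$. This proves the claim.

Now take the plane spanned by two eigenvectors of $\bH$ with different eigenvalues. Choose $s>0$ with $u''(s)\ne0$, which is possible because $u$ is positive and strictly decreasing. On the circle of radius $\sqrt s$ in this plane, \eqref{d3} is a trigonometric polynomial of degree six. All functions of the form \eqref{d1} or \eqref{d2} have degree at most four. We can thus make the third derivative in direction $v$ nonzero, without changing the gradient or the Hessian of $J$.

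Let $P$ have the resulting jet. Along $\theta_0+tv$, the first two derivatives of $L_P$ vanish at $t=0$ and the third does not. So $L_P(\theta_1)<L_P(\theta_0)$ for some $\theta_1$. Mixing a little of $P_0$ into $P$ preserves this inequality and makes the Hessian positive definite. Then $\theta_0$ is a spurious minimum. Approximating the mixture by samples in general position contradicts (ii).

\emph{Step 4: (iii) implies (i).} Suppose that $\theta_0$ is stationary for a sample, and that $\theta_1$ has a smaller value. Mix in a little of $P_0$, and convolve with the uniform law on a small ball. This gives a law $P$ with compact support and bounded density. It has a spurious minimum near $\theta_0$, and a smaller value at $\theta_1$. By Proposition \ref{coercive}(b), all laws with compact support and bounded density have compact sublevel sets.

Fix a path from this minimum to $\theta_1$, and a level $\Lambda$ above the values of $L_P$ on the path. By \eqref{interior} and affine equivariance, the gradients of the functions $\ell_{\bz}$ span the whole space at every parameter. By compactness, there are uniform laws $U_1,\dots,U_k$ on small balls such that the gradients of the $L_{U_j}$ span at every point of $\{L_P\le\Lambda+1\}$.

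For small $t_j>0$, put $\tilde L=L_P+\sum_jt_jL_{U_j}$. The $L_{U_j}$ are bounded below, so
\[
\{\tilde L\le\Lambda\}\subset\{L_P<\Lambda+1\}.
\]
By the parametric form of Sard's theorem, we can choose the $t_j$ so that all stationary points of $\tilde L$ in the latter set are nondegenerate.

The function $\tilde L$ has a spurious minimum and a point of smaller value, joined by a path below level $\Lambda$. The mountain pass theorem \cite{Jabri} gives a stationary point below level $\Lambda$ that is not a strict local minimum. Being nondegenerate, it has a negative Hessian direction. Since $\tilde L$ is a positive multiple of the function of a compactly supported law, this contradicts (iii).

Finally, (i) implies (ii) by definition.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:atom}]
Define positive numbers $a,h,m$ by
\[
a^2=\frac{s_0+c}2,\qquad h^2=\frac{s_0-c}2,\qquad m=\frac1{a^2u(s_0)}.
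\]
By assumption, $Q'=Q-m\delta_{s_0}$ is a positive measure. Let $P$ put mass $m/2$ at each of the points $(\pm a,h,\bzero)$. Let it put the remaining mass at
\[
\left(0,\ -c/h,\ \sqrt{s-c^2/h^2}\;\boldsymbol\omega\right),
\]
with $s$ distributed as $Q'$ and $\boldsymbol\omega$ uniform on the unit sphere of $\R^{p-2}$. This is well defined because $c^2/h^2<2c<s$. Under $P$, the law of $\|\bz\|^2$ is $Q$.

Since $a^2-h^2=c$, we have $\int u\di Q'=h^2/(ca^2)$. Consequently
\begin{gather*}
\int uz_1^2\di P=1,\qquad\int uz_2^2\di P=\frac{h^2+c}{a^2}=1,\\
\int uz_2\di P=\frac h{a^2}-\frac ch\cdot\frac{h^2}{ca^2}=0 .
\end{gather*}
The other equations in \eqref{stat} follow from symmetry and $\int su\di Q=p$.

Take $\bH=h(\be_1\be_2^T+\be_2\be_1^T)$ and $\bb=c\be_1$. Then $q_v=2z_1(hz_2+c)$. This equals $\pm2a^3$ at the two special points, and vanishes on the rest of the support. By \eqref{d2},
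\begin{align*}
D^2L_P[v,v]&=4a^6mu'(s_0)+2c+2h^2\\
&=2a^2\left(1+(s_0+c)\frac{u'(s_0)}{u(s_0)}\right).
\end{align*}
Theorem \ref{thm:fixed}(iii) says that this is nonnegative.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:logconcave}]
Sufficiency is the observation of \cite{ZWG}. Write $\bS^{-1}=\bA^T\bA$, with $\bA$ triangular and with positive diagonal. If $\rho(x^2)$ is convex, then $L_P$ is convex in $(\bA,\bA\bmu)$.

If $\rho(x^2)$ is not convex, then $u(s_0)+2s_0u'(s_0)<0$ for some $s_0>0$. Fix $m\in(0,1)$ with $\tau=ms_0u(s_0)<1$. Choose $s_p$ with $(1-m)s_pu(s_p)=p-\tau$. Then $s_p\to\infty$ as $p\to\infty$.

Put mass $m/2$ at each of $\pm\sqrt{s_0}\,\be_1$. Spread mass $1-m$ uniformly over the coordinatewise sign changes of
\[
\frac{(\sqrt{1-\tau},1,\dots,1)}{\sqrt{(1-m)u(s_p)}},
\]
a vector of squared norm $s_p$. This law satisfies \eqref{stat}. Its second derivative in the direction $(\bzero,\be_1)$ is at most
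\[
2m\left(u(s_0)+2s_0u'(s_0)\right)+2u(s_p),
\]
which is negative for large $p$. Theorem \ref{thm:fixed} completes the proof.
\end{proof}

\section{Unimodality in compound Gaussian models}\label{compound}

In a compound Gaussian family, the gap between Theorem \ref{thm:suff} and Corollary \ref{cor:atom} closes as the dimension grows. Recall that
\[
\gamma_\nu(w)\propto w^{\nu/2-1}e^{-\nu w/2}.
\]
Call the mixing law $\pi$ \emph{admissible} if, after $w$ is multiplied by a suitable positive constant, it has a density $f$ with both of the following properties.

\textbf{C1} The function $x\mapsto f(e^x)/\gamma_1(e^x)$ is log-concave on $\R$. It may vanish outside an interval.

\textbf{C2} Either $f/\gamma_\nu$ is nondecreasing on $(0,\infty)$ for some $\nu\ge1$, or $f=0$ on $(0,1)$.

The second alternative in C2 is the limit $\nu=\infty$ of the first.

\begin{theorem}\label{thm:main}
Let $\pi$ be any probability law on $(0,\infty)$ other than a point mass.

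(a) If $\pi$ is admissible, then the model is unimodal in every dimension. Each sample in general position has exactly one stationary point. This point is the MLE, and \eqref{em} converges to it from every initial value.

(b) If $\pi$ is not admissible, then for every sufficiently large $p$, either $g_p(0)=\infty$ or some sample in general position has a spurious minimum.
\end{theorem}

A point mass gives the Gaussian model, which is unimodal. If $g_p(0)=\infty$, the likelihood is infinite whenever $\bmu$ equals a data point. This case does not arise when $w$ has finite moments of all positive orders. Note that the existence of a density for $\pi$ is a consequence of unimodality, and is not assumed.

\begin{proof}
(a) We verify the assumptions of Theorem \ref{thm:suff} with $c=1$. By C1,
\begin{equation}\label{tail}
f(w)\le Cw^Ce^{-w/2}\qquad\text{for large }w,
\end{equation}
so all positive moments are finite. Substituting $w=e^x$ and $s+1=e^t$ in \eqref{gp} gives
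\[
g_p(e^t-1)\propto\int\exp\left(\frac{(p+1)x-e^{x+t}}2\right)\frac{f(e^x)}{\gamma_1(e^x)}\di x .
\]
The integrand is jointly log-concave in $(x,t)$. Marginals of log-concave functions are log-concave \cite{Prekopa}, so $\rho(e^t-1)$ is convex. Equivalently, $(s+1)u_p(s)$ is nondecreasing.

Suppose that $r=f/\gamma_\nu$ is nondecreasing. Let $\mathrm E$ denote expectation under the gamma law with shape $(\nu+p)/2$ and rate $(\nu+s)/2$. Two nondecreasing functions of $w$ have nonnegative covariance, so
\[
u_p(s)=\frac{\mathrm E[wr(w)]}{\mathrm E[r(w)]}\ge\mathrm E[w]=\frac{\nu+p}{\nu+s}.
\]
If instead $f=0$ on $(0,1)$, then $u_p\ge1$. Thus \eqref{dom} holds in both cases. Since $u_p$ is nonincreasing, Theorem \ref{thm:suff}(b) applies in full.

(b) Suppose that, for infinitely many $p$, we have $g_p(0)<\infty$ and no sample in general position has a spurious minimum. We show that $\pi$ is admissible. From now on, $p\to\infty$ through these dimensions. All positive moments of $\pi$ are finite, so the generators are regular. By Theorem \ref{thm:fixed} the models are unimodal, and Corollary \ref{cor:atom} applies.

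\emph{Step 1: the limiting average weights.} Let $\pi_p$ be the law of $p/\|\bz\|^2$ when $\bz$ follows the model at $\theta_0$. It is the law of $pw/\chi_p^2$, with independent factors, so $\pi_p\to\pi$ weakly. Its density $f_p$ satisfies $wf_p(w)\propto s^{p/2}g_p(s)$ with $s=p/w$. Define
\begin{equation}\label{xi}
\xi_p(w)=2w\frac{\mathrm d}{\mathrm dw}\log\left(wf_p(w)\right)=su_p(s)-p .
\end{equation}
Then $u_p(p/w)=w(1+\xi_p(w)/p)$.

By a test function we mean a smooth $\varphi\ge0$ with compact support in $(0,\infty)$. Integration by parts gives $\int\xi_p\varphi\di\pi_p=-2\int w\varphi'\di\pi_p$. Applying this to $\varphi$ and to $w\varphi$, we obtain
\begin{equation}\label{limits}
\begin{split}
\int\xi_p\varphi\di\pi_p&\to-2\int w\varphi'\di\pi,\\
\int u_p(p/w)\varphi\di\pi_p&\to\int w\varphi\di\pi .
\end{split}
\end{equation}
Let $\mathcal K\subset\R^2$ be the convex set of all pairs
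\[
\left(\int w\varphi\di\pi,\ -2\int w\varphi'\di\pi\right),
\]
where $\varphi$ is a test function with $\int\varphi\di\pi=1$.

The second coordinate takes both signs on $\mathcal K$. To see this, fix a nonzero test function and consider $t\mapsto\int\varphi(e^tw)\di\pi$. This function is nonnegative, is not identically zero, and tends to zero at $\pm\infty$. So its derivative takes both signs, at points where the function is positive. We may therefore define
\[
\lambda_*=\inf\{\lambda:(\lambda,0)\in\mathcal K\}\in[0,\infty).
\]

\emph{Step 2: a differential inequality.} Fix $B>0$, and $c>0$ with $c\lambda_*<1$. We claim that for all large $p$,
\begin{equation}\label{key}
\xi_p'(w)\le-c\quad\text{whenever } w\le B\text{ and }|\xi_p(w)|\le B .
\end{equation}
Suppose that this fails at points $w_p$, along a subsequence. Choose a test function $\varphi_0$ realizing a point $(\lambda,0)\in\mathcal K$ with $c\lambda<1$. Choose $\varphi_+$ and $\varphi_-$ realizing a positive and a negative second coordinate.

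Form a probability law on the $w$ axis from three components:
\begin{itemize}
\item an atom of mass $3/p$ at $w_p$;
\item mass $t_p$, distributed proportionally to $\varphi_+\pi_p$ or to $\varphi_-\pi_p$;
\item the remaining mass, distributed proportionally to $\varphi_0\pi_p$.
\end{itemize}
By \eqref{limits}, the first and last components contribute $o(1)$ to the mean of $\xi_p$. Hence we can choose the sign, and $t_p\ge0$ with $t_p\to0$, so that this mean is exactly zero.

Let $Q_p$ be the image of this law under $s=p/w$. By \eqref{xi} and \eqref{limits}, it satisfies \eqref{Q} with a constant $c_p\to1/\lambda$. Its support is compact and lies above a fixed positive multiple of $p$, hence eventually above $2c_p$. At $s_0=p/w_p$,
\[
\frac2{(s_0+c_p)u_p(s_0)}\le\frac2{p-B}\le\frac3p
\]
for large $p$. So Corollary \ref{cor:atom} applies. It says that
\[
(s+c_p)u_p(s)=\left(1+\frac{c_pw}p\right)\left(p+\xi_p(w)\right)
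\]
has a nonpositive derivative with respect to $w$ at $w_p$. Therefore
\[
\xi_p'(w_p)\le-c_p\,\frac{p+\xi_p(w_p)}{p+c_pw_p}\to-\frac1\lambda<-c .
\]
This contradiction proves \eqref{key}.

\emph{Step 3: the density and C1.} By \eqref{key}, for each $B$ the truncation of $\xi_p$ to $[-B,B]$ is eventually nonincreasing on $(0,B]$. Helly's selection theorem and a diagonal argument give a subsequence along which $\xi_p\to\xi$ pointwise, where
\[
\xi:(0,\infty)\to[-\infty,\infty]
\]
is nonincreasing. Let $I$ be the interior of the interval on which $\xi$ is finite.

On compact subsets of the interior of $\{\xi=+\infty\}$, the convergence to $+\infty$ is uniform. The first limit in \eqref{limits} is finite, so $\pi$ gives this interior no mass. The same holds for $\{\xi=-\infty\}$. If $I$ were empty, $\pi$ would be a point mass. Hence $I$ is nonempty, and $\pi$ is carried by its closure.

Fix $w_0\in I$. By \eqref{xi},
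\[
wf_p(w)=w_0f_p(w_0)\exp\int_{w_0}^w\frac{\xi_p(t)}{2t}\di t .
\]
The functions $\xi_p$ are eventually uniformly bounded on each compact subinterval of $I$. Since $f_p$ integrates to one, $f_p(w_0)$ is bounded, and we may assume that it converges.

On any compact subset of $(0,\infty)$, the $\xi_p$ are eventually uniformly bounded above to the right of $w_0$, and bounded below to its left. The densities $f_p$ are therefore locally uniformly bounded, and $\pi$ has no atoms at the endpoints of $I$. By dominated convergence, $\pi$ has a density $f$ that vanishes outside $I$ and satisfies
\begin{equation}\label{dens}
wf(w)=C\exp\int_{w_0}^w\frac{\xi(t)}{2t}\di t,\qquad w\in I .
\end{equation}

By \eqref{key}, $\xi(w)+cw$ is nonincreasing on $I$ for every $c>0$ with $c\lambda_*<1$. Since $\xi$ is finite on $I$, this is impossible for arbitrarily large $c$. Thus $\lambda_*>0$.

Rescale $w$ so that $\lambda_*=1$, and let $c\uparrow1$. By \eqref{dens}, the derivative of $\log(f/\gamma_1)$ with respect to $\log w$ is $(\xi(w)+w-1)/2$ almost everywhere on $I$. This is nonincreasing, which proves C1.

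\emph{Step 4: C2.} The convex set $\mathcal K$ misses the ray $\{(\lambda,0):\lambda<1\}$. So there is $(\alpha,\beta)\ne0$, with $\alpha\ge0$, such that
\[
\alpha(\lambda-1)+\beta\eta\ge0\qquad\text{for all }(\lambda,\eta)\in\mathcal K .
\]
Since $\eta$ takes both signs, $\alpha\ne0$, and we may take $\alpha=1$. It follows that
\[
\int\left((w-1)\varphi-2\beta w\varphi'\right)f\di w\ge0
\]
for all test functions. For those that vanish on $I$, this is trivial. In the sense of distributions,
\begin{equation}\label{distr}
(w-1)f+2\beta(wf)'\ge0 .
\end{equation}

If $\beta=0$, then $f=0$ on $(0,1)$, and C2 holds. Otherwise put $\nu=1/\beta$ and
\[
r(w)=w^{1-\nu/2}e^{\nu w/2}f(w).
\]
Then \eqref{distr} reads $\beta r'\ge0$.

If $\beta<0$, then $r$ is nonincreasing and not zero. This bounds $f$ below near the origin by a positive multiple of $w^{\nu/2-1}$, with $\nu<0$, which is not integrable. Hence $\beta>0$, and $f/\gamma_\nu$ is nondecreasing. In particular, $f$ is at least a positive multiple of $\gamma_\nu$ for large $w$. Comparison with \eqref{tail} gives $\nu\ge1$. This proves C2.
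\end{proof}

\section{Examples}\label{examples}

The conditions are easy to check. For a smooth positive $f$, let $\xi(w)=2+2wf'(w)/f(w)$. Then C1 says that $\xi(w)+w$ is nonincreasing. Condition C2 says that $\xi(w)\ge\nu(1-w)$ for all $w$, for some $\nu\ge1$.

The symmetric generalized hyperbolic distributions \cite{BN} have mixing densities
\begin{equation}\label{gig}
f(w)\propto w^{\alpha/2-1}\exp\left(-\frac{aw+b/w}2\right),
\end{equation}
where $a,b\ge0$ and $\alpha$ are such that $f$ is integrable. In the customary $(\lambda,\chi,\psi)$ notation, $\alpha=-2\lambda$, $a=\chi$ and $b=\psi$.

\begin{corollary}\label{cor:gh}
For fixed $\alpha,a,b$, the model \eqref{gig} is unimodal in every dimension if and only if
\[
a>0\qquad\text{and}\qquad\alpha+ab\ge1 .
\]
\end{corollary}

\begin{proof}
Here $\xi(w)=\alpha-aw+b/w$, and rescaling $w$ preserves $\alpha$ and $ab$. In a scale where C1 and C2 hold, C1 gives $a\ge1$, and C2 at $w=1$ gives $\alpha+b\ge a$. Hence $\alpha+ab\ge1$.

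Conversely, rescale so that $a=1$. Then C1 holds, and $\alpha+b\ge1$. Since $1/w\ge2-w$, we get $\xi(w)\ge(1+b)(1-w)$, which is C2.
\end{proof}

For $b=0$ this is the classical Student threshold. For $\alpha=1$ we obtain the symmetric normal inverse Gaussian laws. They are neither Student nor log-concave, and all of them are unimodal in every dimension.

\begin{example}
There are also admissible models with polynomial tails other than Student's. Let
\[
f(w)\propto w^{\alpha/2-1}(1+w)^{-r}e^{-w/2},\qquad0\le r\le\alpha-1 .
\]
Then $\xi(w)=\alpha-w-2rw/(1+w)$, so C1 holds. The function $\xi$ is convex and $\xi(1)\ge0$. Its tangent at $w=1$ gives C2 with $\nu=1+r/2$.
\end{example}

\begin{example}
The following mixing laws have finite moments of all positive orders and are not admissible. Each model therefore has spurious minima in all large dimensions.
\begin{itemize}
\item In the contaminated normal model, $w$ takes two values and has no density.
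\item A log-normal $w$ violates \eqref{tail} in every scale.
\item In the slash model, $f\propto w^{r-1}$ on $(0,1)$. This violates C2 in every scale.
\item The laws $f\propto w^{\alpha/2-1}e^{-w^r}$, with $\alpha,r>0$ and $r\ne1$, violate C1 in every scale.
\end{itemize}
\end{example}

\begin{example}
The restriction to large dimensions in Theorem \ref{thm:main}(b) cannot be removed. Take $\alpha=-(p_0+1)$ and $a,b>0$ in \eqref{gig}. In dimension $p_0$, the generator is proportional to $\exp(-\sqrt{b(a+s)})$. This density is log-concave, so the model is unimodal in dimension $p_0$ by \cite{ZWG}. If $ab<p_0+2$, the same mixing law produces spurious minima in all sufficiently large dimensions.
\end{example}

\section{Discussion}\label{discussion}

We determined the compound Gaussian models whose joint location and scatter likelihood is unimodal in all dimensions. Each of the two kinds of convexity studied in \cite{ZWG} is exact for one way of letting the dimension grow. If a nondegenerate mixing law is held fixed, unimodality always comes from the geodesically convex relaxation of Theorem \ref{thm:suff}. If a generator as in Corollary \ref{cor:logconcave} is held fixed, it always comes from convexity in the Cholesky factor.

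Several questions remain. In a fixed dimension, Theorem \ref{thm:fixed}(iv) is exact, but we have not reduced it to an explicit inequality in $u$. Theorem \ref{thm:main}(b) gives no bound on the first dimension in which unimodality fails. Our negative results concern worst case samples, and do not say how often spurious minima occur for data drawn from the model. Finally, the geodesics used here do not preserve zeros of the inverse scatter matrix, so the characterization does not cover graphical models.

\appendix
We prove the two compactness statements used above.

\begin{proposition}\label{coercive}
The sublevel sets of $L_P$ are compact in each of the following cases.

(a) $P$ is a sample in general position, $\rho$ is continuous, and $\rho(s)\ge(p+1)\log(1+s)-C$.

(b) $P$ has compact support and a bounded density, and the generator is regular.
\end{proposition}

Part (a) is a form of the classical existence result for the Cauchy likelihood \cite{KT}.

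\begin{proof}
(a) Let $\bM=\bG^{-1}$, with $\bG$ as in \eqref{lift}. Let $x_i=\log\by_i^T\bM\by_i$, numbered so that $x_n$ is the largest. The $\by_i$ span $\R^{p+1}$, so $x_n\ge\log\|\bM\|-C$.

By Hadamard's inequality and general position, any $p+1$ of the $x_i$ sum to at least $\log\det\bM-C$. Averaging over such subsets of $\{1,\dots,n-1\}$ gives
\[
(p+1)\sum_{i<n}x_i\ge(n-1)\log\det\bM-C .
\]
Therefore
\[
L_P\ge\frac1n\log\frac{\|\bM\|^{p+1}}{\det\bM}-C .
\]
On a sublevel set, the condition number of $\bG$ is thus bounded. Together with $\be^T\bG\be=1$, this gives compactness.

(b) Let $r(s)=\rho(s)-p\log s$. It tends to $\infty$ as $s\to0$. It also tends to $\infty$ as $s\to\infty$, because a decreasing generator of a density satisfies $s^{p/2}g(s)\to0$. In particular, $r$ is bounded below.

Put $\bA=\bS^{-1/2}$ and $t=\|\bA\|_F^2+\|\bA\bmu\|^2$. On the support of $P$, the ratio $s/t$ is bounded above, uniformly in the parameter. It is also at least the square of an affine function of $\bz$ whose coefficient vector has norm at least $p^{-1/2}$. Since $P$ has compact support and a bounded density, it follows that $P(s/t<\epsilon^2)\le C\epsilon$ for all $\epsilon>0$. Hence $\int|\log(s/t)|\di P\le C$, uniformly in the parameter.

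Now write
\[
L_P=\int r(s)\di P+p\int\log\frac st\di P+\log\frac{t^p}{\det\bA^2}.
\]
The middle term is bounded, and the last is nonnegative. The first tends to $\infty$ as $t\to0$ or $t\to\infty$. So on a sublevel set, $t$ stays in a compact subset of $(0,\infty)$. Then $\bA$ and $\bA\bmu$ are bounded, and the last term keeps $\det\bA$ away from zero.
\end{proof}

\end{document}
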